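# Superlinear convergence of the bundle–Newton method at nondegenerate minimizers of max-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukšan and Vlček proved that their bundle–Newton method converges superlinearly when the objective is smooth and strongly convex near the solution. We prove R-superlinear convergence at nonsmooth minimizers of finite maxima of possibly nonconvex functions with Lipschitz Hessians, counting every null step and every line search evaluation. The minimizer must be sharp or satisfy second-order nondegeneracy conditions, which allow affinely dependent gradients. The modified matrices must be uniformly positive definite and bounded, and must preserve the reduced Hessian. The method is unchanged, except that an empirical rule for discarding Hessians is omitted. The locality exponent must lie in $(2,3)$. The line search must backtrack slowly with small constants, and the bundle size and reset period must be large enough, with thresholds that depend on the problem. Accuracy $\varepsilon$ then costs $O((\log\log(1/\varepsilon))^2)$ evaluations and convex quadratic programs, and $O(\log\log(1/\varepsilon))$ if no cut is deleted.

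*Keywords:* Nonsmooth minimization; Bundle methods; Aggregation; Maratos effect; Superlinear convergence

## 1. Introduction

We consider the minimization of a locally Lipschitz function $f:\mathbb R^N\to\mathbb R$ known only through an oracle, which returns the value of $f$, one Clarke subgradient and a symmetric matrix. In the case of interest, $f=\max\{f_1,\dots,f_m\}$ near a minimizer. The oracle then returns the gradient and Hessian of one active piece, without revealing which.

The bundle–Newton method of Lukšan and Vlček (1998) builds a quadratic approximation at each trial point. Its direction is a sequential quadratic programming (SQP) step for the maximum of these approximations, so an iteration needs one convex quadratic program (QP). Their Theorem 4.4 gives superlinear convergence if the trial points converge, there are infinitely many serious steps, the locality exponent $\omega$ equals 1, and $f$ is strongly convex and $C^2$ near the limit. It does not cover a minimizer at which $f$ is nonsmooth.

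Several other methods are known to be fast at such minimizers.

- The VU-algorithm of Mifflin and Sagastizábal (2005) treats convex functions. Its superlinear rate does not count the inner bundle iterations.
- Lewis and Wylie (2019) obtain $m$-step quadratic convergence when the active gradients are affinely independent. Their method is local and must be started with one nearby point from each piece.
- Charisopoulos and Davis (2024) treat sharp minima with known optimal value.
- Gebken and Ulbrich (2026a,b) obtain R-superlinear convergence in oracle calls for finite max-functions, together with a globalization. Their local theory needs only a growth condition, which is less than we assume. However, each step minimizes a maximum of possibly nonconvex polynomials over a ball. They list the bundle–Newton method as known to be superlinear only under smoothness.

We show that the bundle–Newton method, without one empirical damping rule, is itself R-superlinear at nonsmooth minimizers when all evaluations are counted (Theorem 4.7). The theorem covers sharp minimizers of max-functions. It also covers nondegenerate minimizers at which the reduced Hessian of the Lagrangian is positive definite, independent of the multiplier, and preserved by the matrix modification. It requires $2<\omega<3$, at least $m$ stored cuts, slow backtracking with small line search constants, and a long enough reset period.

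The method remains globally convergent, uses bounded storage, and solves only convex QPs. It needs no initial bundle, no optimal value and no convexity. We know of no earlier superlinear result in this oracle model that combines these properties.

The proof deals with three difficulties.

1. *Null steps.* Two of any $m+1$ trial points belong to the same piece. This pigeonhole argument also appears in Gebken and Ulbrich (2026a) and, for linear rates, in Lin and Zhang (2026). For $\omega>2$ it makes the null steps converge superlinearly.
2. *Aggregation.* The aggregate cut records only the mean distance of its constituents, so it could hide remote, inaccurate cuts of small weight. We show that after a reset the QP discards such an aggregate before the next serious step. This is a nonsmooth counterpart of the self-cleaning property found by Lukšan and Vlček.
3. *The Maratos (1978) effect.* Good SQP steps can fail the descent test. We show that slow backtracking ends this after a bounded number of steps, without a second-order correction.

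Section 2 states the method and Section 3 recalls its global convergence. Section 4 proves the main result, and Section 5 gives examples. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the spectral norm.

## 2. The method

The parameters are $m_L\in(0,\frac12)$, $m_R\in(m_L,1)$, $t_0\in(0,1)$, $\zeta\in(0,\frac12)$, $\gamma,C_S,C_G>0$, $\omega\ge1$, and integers $i_m,i_r\ge0$ and $M\ge2$. We also allow $M=\infty$.

The method generates iterates $x_k$ and trial points $y_k$. The oracle data $g_j,G_j$ at $y_j$ define the *cut*

$$q_j(x)=f(y_j)+g_j^T(x-y_j)+\tfrac12\varrho_j(x-y_j)^TG_j(x-y_j),$$

where $\varrho_1=1$ and $\varrho_j=\min\{1,C_G/\|G_j\|\}$ for $j>1$. For $j\le k$ put

$$f_j^k=q_j(x_k),\qquad g_j^k=\nabla q_j(x_k),\qquad s_j^k=|y_j-x_j|+\sum_{l=j}^{k-1}|x_{l+1}-x_l|\ \ge\ |y_j-x_k|.$$

The bundle is $J_k=\{j\ge1:k-M<j\le k\}$. The *aggregate cut* has index $p$ and is determined by a probability vector $\mu^{k-1}$:

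$$(f_p^k,g_p^k,s_p^k,G_p^k)=\sum_j\mu_j^{k-1}(f_j^k,g_j^k,s_j^k,\varrho_jG_j).$$

These four quantities can be updated recursively, so $\mu^{k-1}$ need not be stored. For all indices, including $p$, put

$$\alpha_j^k=\max\{|f_j^k-f(x_k)|,\ \gamma(s_j^k)^\omega\}.$$

We write $e_j$ for the unit mass at $j$.

**Algorithm 2.1** (Lukšan and Vlček, 1998, with the change described below).

*Step 0 (Initialization).* Choose $x_1$ and put $y_1=x_1$, $\mu^0=e_1$, $k=1$.

*Step 1 (Matrix).* Iteration $k$ is a *reset* if $i_r+1$ serious steps have been made since the beginning of the last reset iteration, or since the start if there was none. Put $G=G_k$ if $k$ is a reset, or if steps $k-1$ and $k-2$ were serious and $\lambda_{k-1}^{k-1}=1$. Otherwise put $G=G_p^k$. If the last $i_m+1$ steps were all nonserious, put $B_k=B_{k-1}$. Otherwise let $B_k$ be a positive definite modification of $G$.

*Step 2 (Direction).* Find the solution $(d_k,\hat v_k)$ and multipliers $\lambda_j^k$ of

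$$\text{minimize }\ \hat v+\tfrac12d^TB_kd\quad\text{subject to}\quad-\alpha_j^k+d^Tg_j^k\le\hat v,\quad j\in J_k\cup\{p\}.$$

At a reset, omit the constraint $p$ and put $\lambda_p^k=0$.

*Step 3 (Aggregation).* Put

$$\mu^k=\sum_{j\in J_k}\lambda_j^ke_j+\lambda_p^k\mu^{k-1},\qquad(\tilde f_k,\tilde g_k,\tilde s_k)=\sum_j\mu_j^k(f_j^k,g_j^k,s_j^k),\tag{1}$$

$$\tilde\alpha_k=\max\{|\tilde f_k-f(x_k)|,\gamma\tilde s_k^\omega\},\quad v_k=-d_k^TB_kd_k-\tilde\alpha_k,\quad w_k=\tfrac12d_k^TB_kd_k+\tilde\alpha_k.$$

Stop if $w_k=0$.

*Step 4 (Line search).* Find $x_{k+1}$ and $y_{k+1}$ by Procedure 2.2, increase $k$, and go to Step 1.

**Line Search Procedure 2.2.** Start with $t_L=0$ and $t=t_U=1$.

(i) Put $t_L=t$ if

$$f(x_k+td_k)\le f(x_k)+m_Ltv_k,\tag{2}$$

and $t_U=t$ otherwise. Tentatively put $x_{k+1}=x_k+t_Ld_k$ and $y_{k+1}=x_k+td_k$.

(ii) If $t_L\ge t_0$, return. The step is *serious*.

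(iii) Return if

$$-\alpha_{k+1}^{k+1}+d_k^Tg_{k+1}^{k+1}\ge m_Rv_k\quad\text{and}\quad|y_{k+1}-x_{k+1}|\le C_S.\tag{3}$$

The step is *null* if $t_L=0$ and *short* otherwise.

(iv) Put $t=t_U-\zeta(t_U-t_L)$ and go to (i).

For finite $M$ there is one departure from the original algorithm. That algorithm puts $\varrho_j=0$ after more than three consecutive nonserious steps, a rule its authors describe as empirical, and we omit this rule. We have also fixed two choices that they leave free: we take the largest admissible bundle and the largest admissible trial stepsize.

We assume that every line search is finite. By Lemma 2.3 of Lukšan and Vlček, this holds if

$$\limsup_i \bar g_i^Td\ge\liminf_i\,[f(x+t_id)-f(x)]/t_i$$

for all $x,d$, all $t_i\downarrow0$ and all $\bar g_i\in\partial f(x+t_id)$. Convex functions and finite maxima of $C^1$ functions have this property. We also assume throughout that

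$$C_B^{-1}I\preceq B_k\preceq C_BI\quad\text{for all }k.\tag{4}$$

Let $\hat\alpha_k=\sum_{j\in J_k\cup\{p\}}\lambda_j^k\alpha_j^k$ and $\hat w_k=\frac12d_k^TB_kd_k+\hat\alpha_k$. QP duality gives $B_kd_k=-\tilde g_k$, $\hat v_k=-d_k^TB_kd_k-\hat\alpha_k$ and

$$\hat w_k=\min_\nu\Big\{\tfrac12\Big|B_k^{-1/2}\sum_j\nu_jg_j^k\Big|^2+\sum_j\nu_j\alpha_j^k\Big\},\tag{5}$$

where $\nu$ ranges over the probability vectors on the constraints present. Convexity gives $\tilde\alpha_k\le\hat\alpha_k$. Hence

$$w_k\le\hat w_k\le|\hat v_k|\le2\hat w_k,\qquad w_k\le|v_k|\le|\hat v_k|,\qquad|d_k|^2+|\tilde g_k|^2+\tilde s_k^\omega=O(w_k).\tag{6}$$

Finally, complementarity gives

$$\alpha_j^k=d_k^Tg_j^k-\hat v_k\quad\text{whenever }\lambda_j^k>0,\ j\in J_k\cup\{p\}.\tag{7}$$

## 3. Global convergence

The arguments of this section are those of Kiwiel (1985) and Lukšan and Vlček (1998). We include the part that we need, because the damping rule has changed.

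**Lemma 3.1.** *Suppose that $\{x_k\}$ is bounded. Then the quantities $y_j$, $g_j^k$, $\hat w_k$ and $d_k$ are bounded. There are $c,C>0$ such that, if step $k$ is nonserious and $B_{k+1}=B_k$, then*

$$\hat w_{k+1}\le w_k-cw_k^2+C|x_{k+1}-x_k|.\tag{8}$$

**Proof.** We always have $|y_j-x_j|\le C_S$, and the matrices $\varrho_jG_j$ are bounded. This bounds $y_j$ and $g_j^k$. Taking $\nu=e_k$ in (5) bounds $\hat w_k$, and hence $d_k$.

An iteration that follows a nonserious step is not a reset. In (5) at iteration $k+1$, give weight $\theta\in[0,1]$ to the new cut and $1-\theta$ to the aggregate. The pair $(g_p^{k+1},\alpha_p^{k+1})$ differs from $(\tilde g_k,\tilde\alpha_k)$ by $O(|x_{k+1}-x_k|)$. Expanding the square gives

$$\hat w_{k+1}\le w_k+\theta\big(v_k+\alpha_{k+1}^{k+1}-d_k^Tg_{k+1}^{k+1}\big)+C\theta^2+C|x_{k+1}-x_k|.$$

By (3), the bracket is at most $-(1-m_R)w_k$. Take $\theta$ to be a small multiple of $w_k$. □

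By (2) and (4),

$$m_L|x_{k+1}-x_k|^2\le C_B\,[f(x_k)-f(x_{k+1})].\tag{9}$$

**Theorem 3.2.** *If Algorithm 2.1 stops, its last iterate is stationary. If it generates a bounded infinite sequence, that sequence has a stationary accumulation point.*

**Proof.** In the infinite case, $f(x_k)$ converges, and $x_{k+1}-x_k\to0$ by (9). If there are infinitely many serious steps, then $w_k\to0$ along them by (2). Otherwise (8) holds for all large $k$, which forces $\liminf w_k=0$.

Thus $x_k\to x^*$, $\tilde g_k\to0$ and $\tilde s_k\to0$ along a subsequence. We have $\tilde g_k=\sum_j\mu_j^kg_j+O(\tilde s_k)$. For each $r>0$, the indices with $|y_j-x_k|>r$ have total weight at most $\tilde s_k/r$. Since $\partial f$ is upper semicontinuous with closed convex values, $0\in\partial f(x^*)$. The same argument applies if $w_k=0$. □

## 4. Superlinear convergence

We make the following assumptions at a point $\bar x$.

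**(A1)** Near $\bar x$ we have $f=\max\{f_1,\dots,f_m\}$, where the $f_i$ have Lipschitz Hessians and $f_i(\bar x)=f(\bar x)$. At each $y$ near $\bar x$, the oracle returns $\nabla f_i(y)$ and $\nabla^2f_i(y)$ for some $i$ with $f_i(y)=f(y)$.

Put $a_i=\nabla f_i(\bar x)$. Let $\Lambda$ be the set of probability vectors $\pi\in\mathbb R^m$ with $\sum_i\pi_ia_i=0$, and put $W(\pi)=\sum_i\pi_i\nabla^2f_i(\bar x)$. Let $P$ be the orthogonal projector onto $U=\{u:a_i^Tu=0\text{ for all }i\}$, and let $Q=I-P$.

**(A2)** Some $\bar\pi\in\Lambda$ has all its entries positive. If $m>1$ and $U\ne\{0\}$, no $a_i$ is zero.

**(A3)** The matrix $W_U=PW(\pi)P$ is the same for all $\pi\in\Lambda$, and it is positive definite on $U$.

**(A4)** We have $C_G>\max_i\|\nabla^2f_i(\bar x)\|$. For $G$ in some neighbourhood of $W(\Lambda)$, the modification in Step 1 leaves $PGP$ unchanged.

Conditions (A2) and (A3) follow from the classical SQP assumptions: affinely independent gradients, strict complementarity and second-order sufficiency. They also hold at every sharp minimizer, that is, whenever $f(x)-f(\bar x)\ge c|x-\bar x|$ near $\bar x$. In that case $U=\{0\}$. The second part of (A4) is then vacuous. It also holds whenever the matrices near $W(\Lambda)$ are positive definite and left unmodified, as Lukšan and Vlček assume in the smooth case.

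Throughout this section we assume (A1)–(A4) and

$$2<\omega<3,\qquad M\ge m,\qquad m_L\le m_R/2.$$

In the lemmas we consider an infinite sequence $\{x_k\}$ with accumulation point $\bar x$. We normalize $\bar x=0$ and $f(\bar x)=0$, and put $\Delta_k=f(x_k)$.

A constant is *structural* if it depends only on $f$, the $f_i$, $\bar x$ and $\gamma,\omega,m_R,C_S,C_G,C_B$. The letter $K$ denotes structural constants. The constants $c,C$, those in $O(\cdot)$, and the meaning of "large $k$" may depend on the whole run.

**Lemma 4.1.** *For all $x$ near $0$,*

$$|x|^2+|Qx|+\max_i|f_i(x)|\le Kf(x).\tag{10}$$

*Moreover, $x_k\to0$.*

**Proof.** If $\max_ia_i^Tx\le0$, then $\sum_i\bar\pi_ia_i^Tx=0$ forces $x\in U$. By homogeneity, $|Qx|\le K\max_ia_i^Tx$. Therefore

$$|Qx|\le K_1f(x)+K|x|^2$$

with a structural $K_1$. Also, by (A3),

$$f(x)\ge\sum_i\bar\pi_if_i(x)\ge K^{-1}|x|^2-K|Qx||x|-K|x|^3.$$

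Inserting the first inequality into the second gives $|x|^2\le Kf(x)$ near $0$. Then $|Qx|\le Kf(x)$, and $|f_i(x)|\le K(|Qx|+|x|^2)$ completes (10).

We have $f(x_k)\downarrow0$, so the steps tend to zero by (9). For each small $r$, (10) excludes late iterates from the shell $r\le|x|\le2r$. Infinitely many iterates satisfy $|x_k|<r$, so all late ones do. □

Fix a ball $\mathcal B$ about $0$ on which (A1) and (10) hold and $\|\nabla^2f_i\|\le C_G$. A cut generated in $\mathcal B$ is the quadratic Taylor polynomial of a piece. Call a trial stepsize *rejected* if it is examined with $t_L=0$ and both (2) and (3) fail.

**Lemma 4.2.** *The following statements hold for large $k$.*

(i) *Let $t$ be rejected, with $x_k+td_k\in\mathcal B$ and $t|d_k|\le C_S$. If $i$ is the piece returned at this point, then*

$$|v_k|\le Kt|d_k|^2,\qquad\nabla f_i(x_k)^Td_k\le K(\Delta_k+|d_k|^2).\tag{11}$$

(ii) *There is a structural $\tau>0$ such that, if $t_0\le\tau$, step $k$ is serious or null, and its last trial stepsize satisfies $t_k\ge\tau$.*

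**Proof.** Drop the index $k$. For large $k$ we have $|y_k|\le C_S+1$, so $\nu=e_k$ in (5) gives $|d|\le K$.

(i) Put $h=f(x)-f_i(x)\in[0,K\Delta_k]$ and $\sigma=\nabla f_i(x)^Td-h$. The failure of (2) gives

$$-h+t\nabla f_i(x)^Td+Kt^2|d|^2>m_Ltv.$$

Since $t\le1$ and $h\ge0$, it follows that $\sigma\ge m_Lv-Kt|d|^2$.

By Taylor's theorem, the left side of the first inequality in (3) is at least

$$\sigma-\gamma(t|d|)^\omega-Kt^2|d|^3\ge\sigma-Kt|d|^2.$$

The failure of (3) therefore gives $\sigma\le m_Rv+Kt|d|^2$. These two bounds on $\sigma$ imply (11).

(ii) We have $v\ne0$ and $|d|^2\le C_B|v|$. By (i), no $t\le2\tau$ is rejected if $\tau\le\frac12$ is a small structural constant. The search tries $1,1-\zeta,(1-\zeta)^2,\dots$, and the first of these that is at most $2\tau$ is at least $\tau\ge t_0$. The search ends at that trial or earlier, with a serious or null step. □

From now on let $t_0\le\tau$. If there are finitely many serious steps, then $x_k$ is eventually constant, and so equals $0$. In the remaining lemmas we therefore assume infinitely many serious steps. Then $\Delta_k>0$, and there are infinitely many resets. The late iterations split into *stages*, each consisting of some null steps, possibly none, followed by one serious step.

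Let $i(j)$ be the piece returned at $y_j$ if $y_j\in\mathcal B$, and put $i(j)=1$ otherwise. For large $k$ and $j\le k$, writing $i=i(j)$ and $s=s_j^k$, we have

$$f_j^k=f_i(x_k)+O(s^3),\quad g_j^k=\nabla f_i(x_k)+O(s^2),\quad\varrho_jG_j=\nabla^2f_i(x_k)+O(s).\tag{12}$$

For $y_j\in\mathcal B$ this is Taylor's theorem. For other $j$, the errors are bounded and $s$ is bounded away from zero. If $s=O(1)$, it follows that

$$f(x_k)-f_i(x_k)-O(s^3)\le\alpha_j^k\le f(x_k)-f_i(x_k)+O(s^\omega).\tag{13}$$

By (6) and (7),

$$(s_j^k)^\omega=O(\hat w_k^{1/2})\quad\text{whenever }\lambda_j^k>0.\tag{14}$$

Every cut in the support of $\mu^k$ has had a positive multiplier at or after the last reset, and the iterate has moved at most $i_r+1$ times since then. Hence $s_j^k=O(1)$ on this support.

Define

$$S_n^k=\sum_j\mu_j^k(s_j^k)^n,\qquad\pi_i^k=\sum_{j:\,i(j)=i}\mu_j^k,\qquad L_k=\sum_i\pi_i^kf_i.$$

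Then $S_1^k=\tilde s_k$, and $S_2^k,S_3^k=O(\tilde s_k)$. Averaging (12) gives

$$\tilde f_k=L_k(x_k)+O(S_3^k),\quad\tilde g_k=\nabla L_k(x_k)+O(S_2^k),\quad G_p^{k+1}=\nabla^2L_k(x_k)+O(S_1^k).\tag{15}$$

The error bound of Hoffman (1952) for the polytope $\Lambda$ now gives

$$\operatorname{dist}(\pi^k,\Lambda)\le K\Big|\sum_i\pi_i^ka_i\Big|=O(|\tilde g_k|+S_2^k+|x_k|).\tag{16}$$

**Lemma 4.3.** *There is $\delta>0$ such that the following statements hold for large $k$.*

(i) *$\Delta_k=O(w_k^{1/\omega})$.*

(ii) *Suppose that step $k$ is null and $\hat w_k\le\delta$. If $j\in J_k$ satisfies $i(j)=i(k+1)$ and $s_j^k\le1$, then $\hat w_k=O((s_j^k)^\omega)$.*

(iii) *If $\hat w_k\le\delta$ and $\lambda_p^k\le\delta$, then $\hat w_k=O(\tilde s_k^\omega+\Delta_k)$.*

(iv) *If step $k$ is serious, then $w_k=O(\Delta_k)$. If in addition $k+1$ is not a reset, or $M=\infty$, then $\hat w_{k+1}=O(\Delta_k)$.*

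**Proof.** (i) We may assume that $w_k$ is small. Then $PW(\pi^k)P\succeq0$ by (16) and (A3). By (10), $x_k^TW(\pi^k)x_k\ge-O(\Delta_k^{3/2})$. Expanding $L_k(0)=0$ about $x_k$ gives

$$L_k(x_k)\le\nabla L_k(x_k)^Tx_k+O(\Delta_k^{3/2}).$$

Thus, by (15),

$$\Delta_k\le\tilde\alpha_k+\tilde f_k\le\tilde\alpha_k+O\big(\tilde s_k+|\tilde g_k|\Delta_k^{1/2}+\Delta_k^{3/2}\big).$$

Hence $\Delta_k=O(w_k+\tilde s_k)=O(w_k^{1/\omega})$.

(ii) Put $s=s_j^k$. Here $x_{k+1}=x_k$ and $s_{k+1}^{k+1}\le|d_k|$. Compare the cuts $j$ and $k+1$ by (12) and (13), and use (3):

$$\hat v_k\ge-\alpha_j^k+d_k^Tg_j^k\ge m_Rv_k-O(s^\omega+s^2|d_k|+|d_k|^3).$$

Since $v_k\ge\hat v_k$, we obtain $\hat w_k=O(s^\omega+s^2\hat w_k^{1/2}+\hat w_k^{3/2})$. For small $\delta$ this gives $\hat w_k=O(s^\omega+s^4)=O(s^\omega)$.

(iii) Suppose that $w_k\le\delta$, and let $0\le\mu'\le\mu^k$ have total mass at least $1-\delta$. By Markov's inequality, the set

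$$T=\{j:\mu'_j>0,\ s_j^k\le\tilde s_k/\delta\}$$

has $\mu'$-mass at least $1-2\delta$. By (16), the polytope $\operatorname{conv}\{a_{i(j)}:j\in T\}$ is within $O(\delta^{1/\omega}+|x_k|)$ of the origin, with a constant independent of $\delta$. There are only finitely many such polytopes. So, for a small fixed $\delta$ and large $k$, this one contains the origin.

Choose a probability vector $\nu$ on $T$ with $\sum_j\nu_ja_{i(j)}=0$. By (10), (12) and (13),

$$\Big|\sum_j\nu_jg_j^k\Big|^2+\sum_j\nu_j\alpha_j^k=O(\Delta_k+\tilde s_k^\omega).\tag{17}$$

Taking $\mu'=\sum_{j\in J_k}\lambda_j^ke_j$ gives $T\subset J_k$, and (5) proves (iii).

(iv) By (2), $w_k\le\Delta_k/(m_Lt_0)$. We have

$$g_p^{k+1}=O(|d_k|),\qquad f_p^{k+1}=\tilde f_k+O(|d_k|^2),\qquad s_p^{k+1}\le\tilde s_k+|d_k|,$$

and $|f(x_{k+1})-f(x_k)|\le\Delta_k$. If $k+1$ is not a reset, put all the weight in (5) on the aggregate.

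If $M=\infty$, use the construction in (iii) with $\mu'=\mu^k$. Then $T\subset J_{k+1}$, and $s_j^{k+1}=O(\Delta_k^{1/\omega})$ on $T$. The left side of (17), evaluated at $x_{k+1}$, is therefore $O(\Delta_k)$. □

**Lemma 4.4.** *There is $q>1$ such that the following statements hold in every late stage, where $\Delta$ denotes the common value of the $\Delta_k$.*

(i) *$\hat w_l=O(\hat w_k)$ for all $k\le l$ in the stage.*

(ii) *If $\hat w_k$ is below a fixed positive constant and $k+m+1$ is in the stage, then $\hat w_{k+m+1}\le\hat w_k^q$.*

(iii) *$\hat w_k\ge\Delta^3$ throughout, and the stage has $O(\log\log(1/\Delta))$ iterations.*

**Proof.** (i) After a null step, putting all the weight on the aggregate gives $\hat w_{k+1}\le C_B^2w_k$. It gives $\hat w_{k+1}\le w_k$ if the matrix is unchanged. The matrix changes at most $i_m$ times within a stage.

(ii) Two of the cuts $k+1,\dots,k+m+1$ have the same piece. Call their indices $j<l+1$. Then $j\in J_l$ because $M\ge m$, and $s_j^l\le|d_{j-1}|=O(\hat w_k^{1/2})$. Lemma 4.3(ii) and part (i) give $\hat w_{k+m+1}=O(\hat w_k^{\omega/2})$. Take any $q\in(1,\omega/2)$.

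(iii) The lower bound follows from Lemma 4.3(i), since $\omega<3$. By (8), $\hat w_k$ falls below the constant in (ii) after a bounded number of null steps. Part (ii) and the lower bound then limit the length of the stage. □

The mean $\tilde s_k$ alone does not make the errors in (15) small enough for a superlinear step. The next lemma supplies the missing control. From here on, $o(1)$ refers to $k_0\to\infty$.

**Lemma 4.5.** *Let $k_0$ be a late reset, let $k_1$ be the last iteration of its stage, and put $\Delta=\Delta_{k_0}$. There is $k'\in[k_0,k_1]$ such that*

$$\lambda_p^{k'}=0\qquad\text{and}\qquad\hat w_k\le\Delta^{1-o(1)}\quad\text{for }k'\le k\le k_1.$$

**Proof.** Put

$$A_k=\tilde s_k^\omega+\Delta,\qquad\ell_k=\hat w_k+\Delta,\qquad\Phi_k=A_k^2/\ell_k.$$

Let $k'$ be the last index in $[k_0,k_1]$ for which either $\lambda_p^{k'}=0$, or both $\lambda_p^{k'}\le\delta$ and $\hat w_{k'}>\delta$. It exists because $\lambda_p^{k_0}=0$.

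(i) We show that $\Phi_k=O(\Phi_{k+1})$ for $k'\le k<k_1$. By Lemma 4.4, $\ell_{k+1}=O(\ell_k)$. If $\lambda_p^{k+1}>\delta$, then $\tilde s_{k+1}\ge\delta\tilde s_k$, and the claim follows.

Otherwise, the choice of $k'$ gives $0<\lambda_p^{k+1}\le\delta$ and $\hat w_{k+1}\le\delta$. Lemma 4.3(iii) yields $\ell_{k+1}=O(A_{k+1})$, so $\ell_{k+1}=O(\Phi_{k+1})$. Since the aggregate has a positive multiplier, (7) gives

$$\gamma\tilde s_k^\omega\le\alpha_p^{k+1}=d_{k+1}^T\tilde g_k-\hat v_{k+1}=O\big(\sqrt{\ell_k\ell_{k+1}}\big).$$

Also $\Delta\le\sqrt{\ell_k\ell_{k+1}}$. Hence $\Phi_k=O(\ell_{k+1})=O(\Phi_{k+1})$.

(ii) Step $k_1$ is serious, so $A_{k_1}=O(\Delta)$ and $\Phi_{k_1}=O(\Delta)$. The stage has $O(\log\log(1/\Delta))$ iterations, so (i) gives

$$\Phi_k\le\Delta^{1-o(1)},\qquad k'\le k\le k_1.\tag{18}$$

Since $\ell_k$ is bounded and $\omega<3$, it follows that $\tilde s_k\le\Delta^{1/6}$ for these $k$.

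(iii) We show that $\hat w_{k'}=o(1)$. Let $l\ge k'$ be the first index with $|d_l|\le\Delta^{1/12}$. Then $l\le k_1$. The cuts with $k'<j\le l$ have $s_j^l=t_{j-1}|d_{j-1}|\ge\tau\Delta^{1/12}$. Their total weight in $\mu^l$ is therefore $O(\Delta^{1/12})$.

By (1), the rest of $\mu^l$ is a nonnegative combination of the $e_j$ with $j\in J_{k'}$ and, if $k'$ is not a reset, of $\mu^{k'-1}$. Normalizing its coefficients gives a vector $\nu$ that is feasible in (5) at iteration $k'$. The iterate has not moved, so

$$\sum_j\nu_jg_j^{k'}=O(|\tilde g_l|+\Delta^{1/12})=o(1),\qquad\sum_j\nu_js_j^{k'}=O(\tilde s_l)=o(1).$$

Every constraint used here, including the aggregate, has bounded $s_j^{k'}$. By (10) and (12) it satisfies $\alpha_j^{k'}=O(\Delta+s_j^{k'})$. Thus $\hat w_{k'}=o(1)$.

(iv) The definition of $k'$ now forces $\lambda_p^{k'}=0$. By Lemma 4.3(iii), $\ell_{k'}=O(\Phi_{k'})$. The conclusion follows from (18) and Lemma 4.4(i). □

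Put $\kappa=\frac17\min\{\omega-2,\,3-\omega\}$.

**Lemma 4.6.** *There are structural constants $\varepsilon_0>0$ and $i_0$ with the following property. If $m_L,\zeta,t_0\le\varepsilon_0$ and $i_r\ge i_0$, then all late consecutive resets $k_0<k_0^+$ satisfy*

$$\Delta_{k_0^+}\le\Delta_{k_0}^{1+\kappa}.$$

**Proof.** Take $\varepsilon_0\le\min\{\tau,m_R/2\}$, and use $\Delta,k_1,k'$ from Lemma 4.5. Suppose that the assertion fails for arbitrarily late $k_0$. For these resets,

$$\Delta_k>\Delta^{1+\kappa}\quad\text{for all }k\le k_0^+.\tag{19}$$

Let $\mathcal I=\{k:k_1<k<k_0^+\}$. This set contains $i_r$ serious steps and no reset. By Lemmas 4.3(iv) and 4.4(i), $w_{k_1}=O(\Delta)$ and $\hat w_k=O(\Delta)$ on $\mathcal I$. The corresponding directions, and the total movement between the two resets, are thus $O(\Delta^{1/2})$.

(i) *The aggregate is accurate.* Let $k_1\le k<k_0^+$. Since $\lambda_p^{k'}=0$, formula (1) gives

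$$\mu^k\le\sum_{l=k'}^k\sum_{j\in J_l}\lambda_j^le_j.$$

By (19) and Lemma 4.4, there are $O(\log\log(1/\Delta))$ indices $l$ in this sum. For each of them,

$$\gamma\sum_{j\in J_l}\lambda_j^l(s_j^l)^\omega\le\hat w_l\le\Delta^{1-o(1)},\qquad s_j^k\le s_j^l+O(\Delta^{1/2}).$$

Hence $S_\omega^k\le\Delta^{1-o(1)}$. By (14), $s_j^k\le\Delta^{1/(2\omega)-o(1)}$ on the support of $\mu^k$. Jensen's inequality for the first two moments, and this bound on the support for the third, give

$$S_1^k\le\Delta^{1/3},\qquad S_2^k\le\Delta^{2/3},\qquad S_3^k\le\Delta^{1+(3-\omega)/6}.\tag{20}$$

Now $\Delta_k\le\tilde\alpha_k+\tilde f_k$ and $L_k(x_k)\le\nabla L_k(x_k)^Tx_k+K|x_k|^2$. Using (15), (20) and $|\tilde g_k|\le C_B|d_k|$, we obtain

$$\Delta_k\le\tilde\alpha_k+K(|d_k|^2+|x_k|^2)+o(\Delta^{1+\kappa}).\tag{21}$$

(ii) *Serious directions point at the solution.* We claim that

$$x_k+d_k=O(\Delta^{2/3})\quad\text{for every serious step }k\in\mathcal I.\tag{22}$$

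Applying (10) to $x_k$ and $x_{k+1}$, and using $t_k\ge\tau$, gives $Qx_k,Qd_k=O(\Delta)$. This proves (22) if $U=\{0\}$.

Let $U\ne\{0\}$. The matrix $B_k$ is a modification of the matrix $G$ chosen at some iteration $l+1\in\mathcal I$. By (16), $\operatorname{dist}(\pi^l,\Lambda)=O(\Delta^{1/2})$.

If $G=G_p^{l+1}$, then (15) and (20) put $G$ within $O(\Delta^{1/3})$ of $W(\Lambda)$. The other choice, $G=G_{l+1}$, requires $\lambda_l^l=1$. Then (16) gives $a_{i(l)}=o(1)$, so $a_{i(l)}=0$, and $m=1$ by (A2). In this case $G=\nabla^2f(x_{l+1})$ satisfies the same bound.

By (A4), $PB_kP=W_U+O(\Delta^{1/3})$. Since $Pa_i=0$ for all $i$, relations (15), (16) and (20) give

$$PB_kd_k=W_Ud_k+O(\Delta^{5/6}),\qquad P\tilde g_k=W_Ux_k+O(\Delta^{2/3}).$$

These two vectors sum to zero. Thus $W_U(x_k+d_k)=O(\Delta^{2/3})$, and (22) follows from (A3).

(iii) *A full step occurs.* Let $k\in\mathcal I$ be a serious step with $t=t_k<1$. The stepsize $1$ was rejected, so $\tilde\alpha_k\le|v_k|\le K|d_k|^2$ by (11). By (22), $|d_k|^2\le2|x_k|^2+O(\Delta^{4/3})$. Combining these with (10), (19) and (21) gives

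$$K^{-1}\le R_k:=|x_k|^2/\Delta_k\le K,\qquad|d_k|^2+|v_k|\le K\Delta_k.\tag{23}$$

The preceding trial $t'=t/(1-\zeta)$ was also rejected. Let $i$ be its piece. By (11) and (23), the derivative of $\theta\mapsto f_i(x_k+\theta d_k)$ is at most $K\Delta_k$ on $[0,1]$. Therefore

$$\begin{aligned}\Delta_{k+1}\ge f_i(x_k+td_k)&\ge f(x_k+t'd_k)-K\zeta t'\Delta_k\\&\ge\Delta_k-m_Lt'|v_k|-K\zeta t'\Delta_k\\&\ge\big(1-K(m_L+\zeta)t\big)\Delta_k.\end{aligned}$$

For a small structural $\varepsilon_0$, this gives $\Delta_{k+1}\ge(1-t/2)\Delta_k$.

On the other hand, (19) and (23) show that $\Delta^{2/3}=o(|x_k|)$. So (22) gives $x_{k+1}=(1-t)x_k+o(|x_k|)$. Consequently,

$$R_{k+1}\le\frac{(1-t)^2+o(1)}{1-t/2}\,R_k\le(1-\tau/2)R_k.$$

Null steps do not change $R_k$. In view of (23), at most $n_0$ successive serious steps in $\mathcal I$ can have $t_k<1$, where $n_0$ is structural.

Put $i_0=n_0+m+2$. Then there is a serious step $k_2\in\mathcal I$ with $t_{k_2}=1$ and $k_2+m+1\in\mathcal I$. Each later move goes to a convex combination of $x_k$ and $x_k+d_k$. Thus (22) gives

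$$x_k=O(\Delta^{2/3}),\qquad k_2<k\le k_0^+.\tag{24}$$

(iv) *The function value drops.* Two of the $m+1$ iterations following $k_2$ produce cuts of the same piece $i$. Hence there are $k\in\mathcal I$ with $k>k_2$, and $j\in J_k$, such that $i(j)=i(k+1)=i$ and $s_j^k=O(\Delta^{1/2})$.

If step $k$ is null, Lemma 4.3(ii) gives $\hat w_k=O(\Delta^{\omega/2})$. Then (21) and (24) give $\Delta_k=o(\Delta^{1+\kappa})$, contrary to (19).

If step $k$ is serious, then $d_k=O(\Delta^{2/3})$ by (22) and (24). Also $t_k=1$, because (19) and (24) rule out (23). Using (12) and (13), then the $j$th QP constraint, and finally (21), we obtain

$$\begin{aligned}\Delta_{k+1}=f_i(x_k+d_k)&\le\Delta_k-\alpha_j^k+d_k^Tg_j^k+o(\Delta^{1+\kappa})\\&\le\Delta_k-\tilde\alpha_k+o(\Delta^{1+\kappa})\le o(\Delta^{1+\kappa}).\end{aligned}$$

This also contradicts (19). □

**Theorem 4.7.** *Let $\bar x$ satisfy (A1)–(A3), and let $2<\omega<3$. There are structural constants $\varepsilon_0>0$ and $i_0$ with the following property. Run Algorithm 2.1 with*

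$$m_L,\zeta,t_0\le\varepsilon_0,\qquad i_r\ge i_0,\qquad M\ge m,$$

*any $i_m\ge0$, finite line searches, and matrices satisfying (4) and (A4). Suppose that the sequence $\{x_k\}$ is infinite and has $\bar x$ as an accumulation point. Then $x_k\to\bar x$, the number of evaluations per iteration is bounded, and the following statements hold, with constants that may depend on the run.*

(a) *Either $x_k=\bar x$ for all large $k$, or all late consecutive resets $k<k^+$ satisfy*

$$f(x_{k^+})-f(\bar x)\le[f(x_k)-f(\bar x)]^{1+\kappa}.$$

(b) *As $\varepsilon\downarrow0$, the inequality $f(x_k)-f(\bar x)\le\varepsilon$ is reached after $O((\log\log(1/\varepsilon))^2)$ evaluations and convex QPs. For some $c>0$ and all large $k$,*

$$|x_k-\bar x|\le\exp\big(-e^{c\sqrt k}\big).$$

*In particular, the whole sequence, with null steps included, converges R-superlinearly.*

(c) *If $M=\infty$, the count in (b) is $O(\log\log(1/\varepsilon))$, and $|x_k-\bar x|\le\exp(-e^{ck})$ for large $k$.*

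**Proof.** Convergence follows from Lemma 4.1. By Lemma 4.2, every late line search has at most $1+\log\tau/\log(1-\zeta)$ trials. If there are finitely many serious steps, then $x_k=\bar x$ eventually, and all the assertions hold. Otherwise (a) is Lemma 4.6.

By (a), only $O(\log\log(1/\varepsilon))$ stages have $\Delta_k>\varepsilon$. By Lemma 4.4(iii), each has $O(\log\log(1/\varepsilon))$ iterations. This proves the count in (b). Inverting it and using (10) gives the bound on $|x_k-\bar x|$.

Let $M=\infty$, and let $k$ be a late serious step. By Lemma 4.3(iv), the next stage starts with $\hat w_{k+1}\le\Delta_k^{1/2}$. By Lemma 4.4(ii) and (iii), its length is

$$O\big(1+\log\log(1/\Delta_{k+1})-\log\log(1/\Delta_k)\big).$$

Summing over the serious steps with $\Delta_{k+1}>\varepsilon$, the differences telescope. This proves (c). □

**Corollary 4.8.** *Let $\bar x$, the parameters, the line searches and the matrices be as in Theorem 4.7. Suppose that $\{x:f(x)\le f(x_1)\}$ is bounded and that $\bar x$ is its only stationary point. Then the method either stops at $\bar x$ or converges to $\bar x$ at the rates of Theorem 4.7. For convex $f$ satisfying (A1)–(A3), this applies to every starting point.*

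**Proof.** Combine Theorems 3.2 and 4.7. In the convex case, (10) makes $\bar x$ the unique minimizer, so all level sets are bounded. □

## 5. Examples

We check the assumptions on some standard functions, writing $x=(\xi_1,\dots,\xi_N)$. In each case (4) and (A4) hold if $C_B$ and $C_G$ are large enough and Step 1 clips the eigenvalues of $G$ to $[C_B^{-1},C_B]$. The first three functions are among the test problems of Lukšan and Vlček. None of the four is smooth at its minimizer.

1. *Crescent.* The function $\max\{|x|^2-\xi_2,\ 3\xi_2-|x|^2\}$ on $\mathbb R^2$ is nonconvex. At $\bar x=0$ the unique multiplier is $(\frac34,\frac14)$, and $W=I$.

2. *Mifflin 1.* The function $-\xi_1+20\max\{|x|^2-1,0\}$ on $\mathbb R^2$ has a curved ridge of the kind that causes the Maratos effect. At $\bar x=(1,0)$ the unique multiplier is $(\frac{39}{40},\frac1{40})$, and $W=I$.

3. *Maxl.* The function $\max_l|\xi_l|$ has a sharp minimum at $0$, with $m=2N$. Its active gradients are affinely dependent for $N\ge2$.

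4. *An $\ell_1$ penalty.* Let $f=\varphi+\sum_l|\xi_l|$, where $\varphi$ has a Lipschitz Hessian. Let $\bar x$ be a stationary point with $z\ge1$ zero coordinates. Suppose that $\nabla^2\varphi(\bar x)$ is positive definite and $|\partial_l\varphi(\bar x)|<1$ at each zero coordinate. The $m=2^z$ active gradients are the vertices of a cube with $0$ in its relative interior, and $W(\pi)=\nabla^2\varphi(\bar x)$ for every $\pi$. The multiplier is not unique if $z\ge2$.

The theorem does not cover $\max_l\xi_l^2$ for $N\ge2$, where the reduced Hessian depends on the multiplier. Nor does it cover the values $\omega=1,2$ used in the original numerical tests. The results are asymptotic, and we have not optimized the exponent $\kappa$.
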